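# Optimal Algorithms for Planning with an Approximate Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider planning in a discounted Markov decision process (MDP) with effective horizon $H$, where Bellman backups with the true dynamics are expensive and an approximate model is cheap. Value iteration ignores the model and uses $O(H\log(H/\epsilon))$ backups. Known model-assisted methods have worst-case guarantees only when the per-step KL error of the model is $O(1/H^2)$. We determine the optimal dependence on the model error. If the KL divergence between true and modelled *trajectories* is at most $\Lambda\in[1,H]$ for every policy and initial state, then $\Theta(\Lambda\log(H/\epsilon))$ backups are necessary and sufficient, regardless of the number of states. The model may be badly wrong in places the algorithm does not know. The lower bound covers all deterministic algorithms, and all randomized algorithms whose backups have finite precision. Our starting point is the combination of (i) control variates and (ii) an outer regularization loop that Hou et al. (2021) developed for federated saddle point problems. For zero-sum Markov games the answer is different: it is $\tilde\Theta(\sqrt{\Lambda H})$.

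**Table 1.** True backups needed to reach $\|V-V^*\|_\infty\le\epsilon$, for $1\le\Lambda\le H$. Constants are omitted. The suffix -S marks the saddle point variant.

| Algorithm | Per-step KL $\le\Lambda/H$ | Trajectory KL $\le\Lambda$ |
|---|---|---|
| *MDPs* | | |
| Value iteration | $H\log(H/\epsilon)$ | $H\log(H/\epsilon)$ |
| OS-VI (Rakhsha et al., 2022) | no guarantee | no guarantee |
| OS-VI with Catalyst (Section 4.3) | $\tilde O(\sqrt{\Lambda H})$ | $\tilde O(H)$ |
| OS-Box (Theorem 1) | $\Lambda\log(H/\epsilon)$ | $\Lambda\log(H/\epsilon)$ |
| Lower bound (Theorem 4) | $\Lambda\log(H/\epsilon)$ | $\Lambda\log(H/\epsilon)$ |
| *Zero-sum Markov games* | | |
| OS-Box-S (Theorem 3) | $\sqrt{\Lambda H}\log(H/\epsilon)$ | $\sqrt{\Lambda H}\log(H/\epsilon)$ |
| Lower bound, $\epsilon<1/2$ (Theorem 5) | $\sqrt{\Lambda H}/\log H$ | $\sqrt{\Lambda H}/\log H$ |

**Table 2.** Notation.

| Symbol | Meaning |
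|---|---|
| $\gamma$, $H$ | Discount factor, horizon $1/(1-\gamma)$ |
| $P$, $\hat P$ | True kernel, model |
| $d$, $d_1$ | Squared Hellinger error, $\ell_1$ error of one transition |
| $\Phi$, $\Phi_1$ | The same errors accumulated along trajectories |
| $\tau$ | Relative accuracy of a backup |
| $\theta$, $\rho$ | Regularization, radius of the box |
| $K$, $N$ | Backups per phase, local steps per backup |

## 1 Introduction

A planner often has two descriptions of its environment. One is accurate and costly, such as a detailed simulator or the physical system itself. The other is cheap and imperfect, such as a learned world model. We want to solve the Bellman equation of the true environment,

$$V^*(s)=\max_a\Big\{r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^*(s')\Big\},\tag{1}$$

while doing most of the work in the model $\hat P$. The cost is the number of *backups*, that is, of products $v\mapsto Pv$.

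Rakhsha et al. (2022) asked whether an approximate model can accelerate this computation. Their Operator Splitting Value Iteration (OS-VI) does so when every row of $\hat P$ is within about $1/H$ of the truth in $\ell_1$. In terms of log-loss, this asks for a per-step KL error of order $1/H^2$. With a less accurate model OS-VI can diverge. This leaves open how good a model must be to be useful, and how many backups a model of a given quality can save.

Hou et al. (2021) met the same difficulty in federated minimax optimization. There, each client's objective is a cheap substitute for the global one, and a communication round plays the role of a backup. They correct the substitute with a control variate, and apply the resulting method to a sequence of regularized problems. The regularizer is common to all clients, so it stabilizes the local steps without adding to the discrepancy between them. Their algorithm gains from similarity and otherwise matches the baseline.

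Applied directly to (1), this recipe gives $\tilde O(1+\delta H)$ backups, where $\delta$ is the $\ell_1$ error of the worst row. That bound is loose for two reasons. A single bad row makes $\delta$ of order one, even if no trajectory visits it twice. Also, $\delta$ can be as large as the square root of the KL error.

We change the recipe in two places. First, the regularizer confines each update to a small box around the current iterate. Each row then causes damage in proportion to its own error, and the algorithm does not need to know which rows are bad. Second, the local steps include a variance bonus. It makes the error one-sided up to a term of the order of the KL error, and a quadratic potential pays for it. As a result, a constant number of backups per nat of trajectory error is enough to halve the distance to $V^*$.

### 1.1 Our Contributions

- We give an algorithm, OS-Box, that solves any MDP with $O(\Lambda\log(H/\epsilon))$ backups (Theorem 1). In particular, a per-step KL error of $O(1/H)$ already permits logarithmically many backups.
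- Without any assumption on the model, $T$ backups yield a policy that loses $O(H(1+\Phi(s))/T)$ at each state $s$. Here $\Phi(s)$ is at most the worst trajectory KL divergence from $s$ (Theorem 2).
- We prove that both results are optimal up to constants (Theorem 4). The lower bounds assume no span condition.
- We show that the complexity for zero-sum games is $\tilde\Theta(\sqrt{\Lambda H})$ (Theorems 3 and 5). At $\Lambda=1$, one player needs logarithmically many backups and two players need about $\sqrt H$.

## 2 Related Work

OS-VI (Rakhsha et al., 2022) repeatedly plans in the model with a corrected reward. MoCoVI (Rakhsha et al., 2024) instead corrects the kernel so that it agrees with earlier backups. In both, the worst-case contraction factor is $H$ times an error of the order of $\sqrt{\mathrm{KL}}$. Appendix A gives a closer comparison. Without a model, Goyal and Grand-Clément (2023) and Lee and Ryu (2023) prove lower bounds for methods that satisfy a span condition.

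Hou et al. (2021) combine SCAFFOLD (Karimireddy et al., 2020) with Catalyst (Lin et al., 2015). For MDPs, the proximal step amounts to lowering the discount factor (Bertsekas, 2018; Efroni et al., 2018), and Jin et al. (2025) use it to trade backups against samples. Control variates for sampled value iteration go back to Sidford et al. (2018). Jin et al. (2024) truncate each update to control its variance, and our box is related to that truncation and to box-constrained Newton methods (Cohen et al., 2017). Recent work in this line includes Zurek and Chen (2026) and arXiv:2612.20059. These MDP algorithms rely on unbiased samples of $P$. Our model has a fixed bias that averaging cannot remove.

Paying for variances with a second-moment potential is the total variance argument used by Azar et al. (2013). Hellinger change-of-measure inequalities that involve the variance underlie second-order and horizon-free statistical bounds (K. Wang et al., 2024; Foster et al., 2024; Z. Wang et al., 2025). Those results bound the loss from trusting a learned distribution, so they need its trajectory error to be small. We allow a large error and remove its effect.

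## 3 Preliminaries

State and action sets are finite, and no upper bound depends on their sizes. A *row* $x$ is a pair $(s,a)$ in an MDP, or a triple $(s,a,b)$ in a zero-sum game. It has a known reward $r(x)\in[-1,1]$, an unknown next-state distribution $P_x$, and a known approximation $\hat P_x$. We assume $\gamma\in[1/2,1)$, write $\|\cdot\|$ for the sup norm, and let $\mathrm{clip}$ denote projection onto $[-1,1]$.

For a function $Q$ on rows, $\mathrm{val}_s(Q)$ is $\max_aQ(s,a)$ in an MDP, and the value of the matrix game $Q(s,\cdot,\cdot)$ in a game. In both cases it is monotone, positively homogeneous, and commutes with adding a constant. The optimal value satisfies $V^*(s)=\mathrm{val}_s(r+\gamma PV^*)$. We write $V^\pi$ for the value of a policy $\pi$.

**Definition 1.** A $\tau$-accurate *backup* of $v$ is a vector $y$ with $\|y-Pv\|\le\tau\|v\|$. It is *exact* if $\tau=0$.

**Definition 2.** The local errors of the model are

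$$d(x)=\sum_{s'}\Big(\sqrt{P_x(s')}-\sqrt{\hat P_x(s')}\Big)^2,\qquad d_1(x)=\|P_x-\hat P_x\|_1.$$

We use the standard inequalities $d\le \mathrm{KL}(P_x\|\hat P_x)\le\chi^2(P_x\|\hat P_x)$ and $d\le d_1\le2\sqrt d$.

**Definition 3.** The *trajectory error* from state $s$ is

$$\Phi(s)=\max_\pi\ \mathbb E^{\pi}_{P}\Big[\sum_{t\ge0}\gamma^td(x_t)\ \Big|\ s_0=s\Big].$$

In a game, $\pi$ controls both players. We define $\Phi_1$ in the same way from $d_1$.

Stop a trajectory at an independent random time, so that it has more than $t$ transitions with probability $\gamma^t$. By the chain rule, the KL divergence between its laws under $P$ and $\hat P$ is $\mathbb E_P^\pi\sum_t\gamma^t\,\mathrm{KL}(P_{x_t}\|\hat P_{x_t})$. We call this the *trajectory KL divergence*. Its maximum over $\pi$ bounds $\Phi(s)$. By Cauchy–Schwarz,

$$\Phi_1\le2\sqrt{H\Phi}.\tag{2}$$

## 4 Baselines

### 4.1 Value Iteration

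The update $V\gets\mathrm{val}(r+\gamma PV)$ is a $\gamma$-contraction. It uses $O(H\log(H/\epsilon))$ backups, however good the model is.

### 4.2 OS-VI

Given $V$ and one backup, OS-VI solves

$$V'=\mathrm{val}\big(r+\gamma(\hat PV'-\hat PV+PV)\big).$$

The inner bracket has the form of the SCAFFOLD control variate. With $\delta=\max_xd_1(x)$, the error is multiplied by at most $\gamma\delta H$.

This factor is attained. Take two states, let $\hat P=I$, and let $P$ swap the states with probability $2/H$. Then $\|\Phi\|\le4$, but an error along $(1,-1)$ is multiplied by $-4\gamma$ in every iteration.

### 4.3 OS-VI with Catalyst

Following Hou et al. (2021), we can apply OS-VI to regularized problems. For an anchor $U$ and $\theta\in(0,1]$, let $\mathrm{prox}(U)$ be the solution $V$ of

$$V=\mathrm{val}\big(r+\gamma P(\theta U+(1-\theta)V)\big).$$

The map $\mathrm{prox}$ fixes $V^*$ and has Lipschitz constant at most $\gamma\theta/(1-\gamma+\gamma\theta)$. Hence $\tilde O(1+\theta H)$ outer steps suffice. Each subproblem has discount $\gamma(1-\theta)$, so with $\theta=\min\{1,2\delta\}$ every OS-VI step halves its error. The total is $\tilde O(1+\delta H)$ backups. This follows from known ingredients, and we use it only for comparison.

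## 5 OS-Box

Our algorithm keeps the control variate and the regularization $\theta$. It writes the next iterate as $V+\rho w$ and requires $\|w\|\le1$. The local steps evaluate $w$ in the model through

$$R_x(w)=\hat P_xw+\alpha\,\mathrm{Var}_{\hat P_x}(w).$$

For MDPs we set $\alpha=1/16$. For games we set $\alpha=0$ and call the method OS-Box-S.

> **Algorithm 1.** Phase$(V_0,\rho,\theta,K)$
>
> Set $N=1+\lceil\theta^{-1}\ln(1/\theta)\rceil$. For $k=1,\dots,K$:
>
> 1. **Backup:** obtain $y\approx PV_{k-1}$. For each row $x$ at state $s$, set $g(x)=(r(x)+\gamma y(x)-V_{k-1}(s))/\rho$.
> 2. **Local steps:** set $w^{(0)}=0$, and for $i=1,\dots,N$ set
> $$w^{(i)}(s)=\mathrm{clip}\,\mathrm{val}_s\big(g+\gamma(1-\theta)R(w^{(i-1)})\big).$$
> 3. Set $w_k=w^{(N)}$ and $V_k=V_{k-1}+\rho w_k$. In an MDP, let $a_k(s)$ be a maximizing action of the last local step.
>
> Return $V_K$.

> **Algorithm 2.** OS-Box$(\Lambda,\epsilon)$
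>
> Set $\theta=\Lambda/H$, $B=500\Lambda$, $K=\lceil3B\rceil+1$ and $V\equiv H$.
>
> For $j=1,\dots,1+\lceil\log_2(H/\epsilon)\rceil$, set $V\gets$ Phase$(V,\,2^{1-j}H/B,\,\theta,\,K)$.
>
> Return $V$.

**Theorem 1.** *Consider an MDP with $\|\Phi\|\le\Lambda$, where $1\le\Lambda\le H$. Let $0<\epsilon\le H/2$ and $\tau\le\epsilon/(7000H^2)$. Then OS-Box returns $V$ with $\|V-V^*\|\le\epsilon$ after*

$$O\big(\Lambda\log(H/\epsilon)\big)$$

*$\tau$-accurate backups and $O(H\log H\log(H/\epsilon))$ products with $\hat P$.*

The work done in the model is thus within a factor $O(\log H)$ of running value iteration there. At $\Lambda=H$ the number of backups matches value iteration. For a uniform per-step KL error $\eta^2$, the factor $1+\eta H$ of Section 4.3 becomes $1+\eta^2H$.

A learned model may be accurate only on trajectories that start from the states of interest. A single phase handles this case. Put $q(t)=t^2+2t$ and $w_0\equiv-1$. Let $k(s)$ be the smallest $k\in\{0,\dots,K\}$ that maximizes

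$$V_k(s)+\rho\big(k+q(w_k(s))\big).\tag{3}$$

The *policy of the phase* plays $a_{k(s)}(s)$ at $s$, and plays arbitrarily if $k(s)=0$.

**Theorem 2.** *For any MDP, any model and any $T\ge1$, run Phase$(V_0\equiv H,\,2H/T,\,1/H,\,T)$ with $\tau\le1/(2HT)$. It uses $T$ backups, and its policy $\pi$ satisfies*

$$V^*(s)-V^\pi(s)\le\frac{520\,H\,(1+\Phi(s))}{T}\qquad\text{for every state }s.$$

**Theorem 3.** *Consider a zero-sum game with $\|\Phi_1\|\le\Lambda_1$, where $1\le\Lambda_1\le H$. With $\epsilon$ and $\tau$ as in Theorem 1, OS-Box-S$(\Lambda_1,\epsilon)$ returns $V$ with $\|V-V^*\|\le\epsilon$ after $O(\Lambda_1\log(H/\epsilon))$ backups. Consequently $O(\sqrt{\Lambda H}\log(H/\epsilon))$ backups suffice when $\|\Phi\|\le\Lambda$ and $1\le\Lambda\le H$.*

**Proof Sketch.** Each iterate solves a clipped Bellman equation for the *true* kernel, with the reward of row $x$ perturbed by some amount $\rho z(x)$. Without the bonus, $|z|\lesssim d_1+\theta$. Consider a state where $V_k-V^*$ most exceeds the accumulated perturbation. If this excess is positive, the clip must be active there, so the excess has just fallen by $\rho$. This gives Theorem 3.

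With the bonus,

$$-O(d+\theta)\le z\le\tfrac3{16}\gamma\,\mathrm{Var}_P(w_k)+O(d+\theta).$$

The left inequality keeps the Bellman residual of every action below $O(\rho(d+\theta))$. It follows that, away from the lower clip, $w_k$ is nearly a submartingale under the greedy action. Hence $q(w_k)$ drifts upward by enough to cancel the variance term. This correction has size only $O(\rho)$, and it is smallest where the lower clip is active, so it does not slow the progress. Appendix B has the details.

**Remark 1.** The bound on the residual of *every* action uses that $\mathrm{val}$ is a maximum. In a game, the minimizer's unused actions can have large positive residuals. This resembles the loss of co-coercivity that Hou et al. (2021) observe in passing from minimization to minimax problems. Theorem 5 shows that here the loss is unavoidable.

**Remark 2.** With exact backups and $\epsilon\le1$, $\Lambda$ need not be known. Try $\Lambda=1,2,4,\dots$ with target accuracy $\epsilon/(2H)$, and stop when $\|\mathrm{val}(r+\gamma PV)-V\|\le\epsilon/H$. This test certifies accuracy $\epsilon$, and it passes once the guess is valid. Switch to value iteration if the guess exceeds $H$. The total is $O((1+\|\Phi\|)\log(H/\epsilon))$ backups.

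## 6 Lower Bounds

Call an algorithm *admissible* if it is of one of two kinds:

- It is deterministic and uses exact backups.
- It is randomized, uses $\tau$-accurate backups for an arbitrarily small fixed $\tau>0$, and must succeed with probability $2/3$.

It knows $r$ and $\hat P$, may query any vectors, and has unlimited computation.

**Theorem 4.** *Let $1\le\Lambda\le H$.*

*(a) Suppose an admissible algorithm estimates $V^*$ within $\epsilon$ on all single-action MDPs with $\max_x\chi^2(P_x\|\hat P_x)\le\Lambda/H$. Then it needs at least $\frac\Lambda4\ln(H/\epsilon)-1$ backups.*

*(b) Let $\Lambda\le T+1\le H$. Consider MDPs whose trajectory KL divergence from a given state $s_0$ is at most $\Lambda$ under every policy. No admissible algorithm with $T$ backups can guarantee a deterministic policy that loses less than $e^{-4}H\Lambda/(T+1)$ at $s_0$.*

Part (a) matches Theorem 1, and it does so under a uniform $\chi^2$ bound, which is a stronger assumption than Theorem 1 makes. Part (b) matches Theorem 2.

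**Theorem 5.** *Let $1\le\Lambda\le H$ and $\eta=\sqrt{\Lambda/H}$. Suppose an admissible algorithm estimates $V^*$ within $\epsilon<1/2$ on all zero-sum games with $|P-\hat P|\le\eta\hat P$ entrywise. Then it needs at least*

$$\Big\lfloor\frac{\sqrt{\Lambda H}}{14\lceil\log_2H\rceil}\Big\rfloor$$

*backups. All such games have trajectory KL divergence at most $\Lambda$.*

**Proof Sketch.** The states are arranged in layers, and the values in each layer encode a hidden sign vector. The model error in a layer shows up only when the signs of the previous layer are queried. Each backup therefore reveals one layer.

In the MDP instance, passing the signs through one layer costs a constant amount of KL divergence. In the game, the two players jointly compute a median. This turns a bias of order $\eta$ into an almost full-size sign in $\tilde O(1/\eta)$ steps, at a KL cost of only $\tilde O(\eta)$. Appendix D has the details.

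## 7 Conclusion

The number of true backups needed to plan in an MDP is governed by the KL error of the model on whole trajectories. Control variates, a box-constrained outer loop and a variance bonus attain the optimal rate, and zero-sum games are provably harder.

Three limitations remain. Our lower bounds do not cover randomized algorithms with infinitely precise backups. The bounds for games differ by logarithmic factors. Finally, the constants are not optimized, and we have not evaluated the method empirically.

## References

- Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- Bertsekas, D. P. Proximal algorithms and temporal difference methods for solving fixed point problems. *Computational Optimization and Applications*, 2018.
- Cohen, M. B., Mądry, A., Tsipras, D., and Vladu, A. Matrix scaling and balancing via box constrained Newton's method and interior point methods. FOCS, 2017.
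- Efroni, Y., Dalal, G., Scherrer, B., and Mannor, S. Beyond the one-step greedy approach in reinforcement learning. ICML, 2018.
- Foster, D. J., Block, A., and Misra, D. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
- Goyal, V. and Grand-Clément, J. A first-order approach to accelerated value iteration. *Operations Research*, 2023.
- Hou, C., Thekumparampil, K. K., Fanti, G., and Oh, S. Efficient algorithms for federated saddle point optimization. arXiv:2102.06333, 2021.
- Huber, P. J. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 1964.
- Jin, Y., Karmarkar, I., Sidford, A., and Wang, J. Truncated variance reduced value iteration. NeurIPS, 2024.
- Jin, Y., Karmarkar, I., Sidford, A., and Wang, J. Reusing samples in variance reduction. arXiv:2509.02526, 2025.
- Karimireddy, S. P., Kale, S., Mohri, M., Reddi, S., Stich, S., and Suresh, A. T. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
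- Kearns, M. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.
- Lee, J. and Ryu, E. K. Accelerating value iteration with anchoring. NeurIPS, 2023.
- Lin, H., Mairal, J., and Harchaoui, Z. A universal catalyst for first-order optimization. NeurIPS, 2015.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.
- Rakhsha, A., Wang, A., Ghavamzadeh, M., and Farahmand, A. Operator splitting value iteration. NeurIPS, 2022.
- Rakhsha, A., Kemertas, M., Ghavamzadeh, M., and Farahmand, A. Maximum entropy model correction in reinforcement learning. ICLR, 2024.
- Sidford, A., Wang, M., Wu, X., and Ye, Y. Variance reduced value iteration and faster algorithms for solving Markov decision processes. SODA, 2018.
- Wang, K., Oertell, O., Agarwal, A., Kallus, N., and Sun, W. More benefits of being distributional: Second-order bounds for reinforcement learning. ICML, 2024.
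- Wang, Z., Zhou, D., Lui, J. C. S., and Sun, W. Model-based RL as a minimalist approach to horizon-free and second-order bounds. ICLR, 2025.
- Zurek, M. and Chen, Y. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786, 2026.

## A Discussion of Rakhsha et al. (2022, 2024)

The sup-norm contraction factor of OS-VI is $\gamma H$ times an $\ell_1$ model error. Its weighted-norm analysis replaces that error by the square root of an average $\chi^2$ error, at the price of a concentrability coefficient. The factor for MoCoVI is of order $H\sqrt{\mathrm{KL}}$, multiplied by an instance-dependent ratio that measures how well past iterates approximate $V^*$. That ratio can be small, but it has no useful worst-case bound.

Two examples show the difference from Theorem 1.

1. Every row has KL error $1/H$ and $\ell_1$ error of order $H^{-1/2}$. The factors above are then of order $\sqrt H$, and Section 4.3 gives $\tilde O(\sqrt H)$ backups.
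2. The model is exact except on an unknown set of rows, where it is arbitrary. Every policy visits this set $O(1)$ times in expectation from every state. Section 4.3 then gives $\tilde O(H)$ backups.

In both examples Theorem 1 gives $O(\log(H/\epsilon))$.

## B OS-Box

Fix one phase with $\theta\ge1/H$, and assume that each of its backups has absolute error at most $\theta\rho$. For a row $x$ at state $s$, define the residual

$$A_k(x)=r(x)+\gamma P_xV_k-V_k(s).$$

It satisfies

$$A_k(x)/\rho=A_{k-1}(x)/\rho+\gamma P_xw_k-w_k(s).\tag{4}$$

For MDPs let $f=d+\theta$ and $\Psi=\Phi+\theta H$. For games let $f=d_1+\theta$ and $\Psi=\Phi_1+\theta H$. In both cases $\Psi\ge1$. The Bellman equation for the trajectory error gives

$$\Psi(s)\ge f(x)+\gamma P_x\Psi\qquad\text{for every row $x$ at $s$.}\tag{5}$$

### B.1 One Backup

**Lemma 1.** *There is a function $z_k$ on rows such that*

$$w_k(s)=\mathrm{clip}\,\mathrm{val}_s\big(A_{k-1}/\rho+\gamma Pw_k+z_k\big).\tag{6}$$

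*For games, $|z_k|\le3f$. For MDPs, $a_k(s)$ attains the maximum in (6), and*

$$-18f(x)\le z_k(x)\le\tfrac3{16}\gamma\,\mathrm{Var}_{P_x}(w_k)+19f(x).\tag{7}$$

*Proof.* On the cube $\|w\|\le1$, the partial derivatives of $R_x$ are $\hat P_x(s')\big(1+2\alpha(w(s')-\hat P_xw)\big)$. They are nonnegative and sum to one. So $R_x$ is 1-Lipschitz there, and $|R_x|\le1$ because $R_x(0)=0$. The local step is therefore a $(1-\theta)$-contraction of the cube, and the choice of $N$ gives $\|w^{(N)}-w^{(N-1)}\|\le\theta$.

Define $z_k$ so that the argument of $\mathrm{val}_s$ in (6) equals $g+\gamma(1-\theta)R(w^{(N-1)})$. The backup error, the factor $1-\theta$, and replacing $w^{(N-1)}$ by $w_k$ each contribute at most $\theta$. Hence

$$|z_k-\gamma(R(w_k)-Pw_k)|\le3\theta.$$

For games, $|R(w_k)-Pw_k|\le d_1$. For MDPs, apply Lemma 5. ∎

### B.2 One Phase

**Lemma 2.** *Let $c\ge0$. If $z_k\ge-cf$ for all $k$ and $V_0+K\rho\ge V^*$, then $V_K\ge V^*-c\rho\Psi$. If $z_k\le cf$ for all $k$ and $V_0-K\rho\le V^*$, then $V_K\le V^*+c\rho\Psi$.*

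*Proof.* We prove the first claim. The second follows by reversing signs.

Let $M_k=\max_s(V^*-V_k-c\rho\Psi)(s)$. Suppose $k\ge1$ and $M_k>0$, and let $s$ attain the maximum. If $w_k(s)<1$, then (6) gives

$$V_k(s)\ge\mathrm{val}_s(r+\gamma PV_k+\rho z_k).$$

By (5), every row $x$ at $s$ satisfies

$$\gamma P_xV_k+\rho z_k(x)\ge\gamma P_xV^*-\gamma M_k-c\rho\big(\gamma P_x\Psi+f(x)\big)\ge\gamma P_xV^*-\gamma M_k-c\rho\Psi(s).$$

So $V_k(s)\ge V^*(s)-\gamma M_k-c\rho\Psi(s)$. This says $M_k\le\gamma M_k$, a contradiction.

Therefore $w_k(s)=1$, and $M_k\le M_{k-1}-\rho$. In all cases $M_k\le\max\{0,M_{k-1}-\rho\}$. Since $M_0\le K\rho$, we get $M_K\le0$. ∎

The next two lemmas are for MDPs.

**Lemma 3.** *Suppose $A_0\le36\rho f$. Then $A_k\le36\rho f$ for all $k$. Moreover, if $w_k(s)<1$ for some $k\in\{1,\dots,K\}$, then $A_K\le18\rho f$ on all rows at $s$.*

*Proof.* Let $x$ be a row at $s$. If $w_k(s)<1$, then (4), (6) and (7) give $A_k(x)/\rho\le-z_k(x)\le18f(x)$. If $w_k(s)=1$, then (4) gives $A_k(x)\le A_{k-1}(x)$. Both claims follow by induction. ∎

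**Lemma 4.** *Suppose $A_0\le36\rho f$, and let $\pi$ be the policy of the phase. Let $U$ be either $V^*$ or $V^\pi$. If $V_0-K\rho\le U$, then $V_K\le U+241\rho\Psi$.*

*Proof.* Define

$$Y_k=V_k+\rho\,q(w_k)-240\rho\Psi.$$

On $[-1,1]$ we have $q\ge q(-1)=-1$ and $0\le q'\le4$.

*Step 1: away from the lower clip, $Y_k$ is a subsolution.* Suppose $k\ge1$ and $w_k(s)>-1$. Let $x=(s,a_k(s))$, and abbreviate

$$\nu=\gamma\,\mathrm{Var}_{P_x}(w_k),\qquad \bar z=\tfrac3{16}\nu+19f(x),\qquad D=\gamma P_xw_k-w_k(s).$$

By (4), (6) and (7), $A_k(x)/\rho\ge-\bar z$. By (4) and Lemma 3, $D\ge-\bar z-36f(x)$. Using $\gamma\ge\gamma^2$ and then the convexity of $q$,

$$\gamma P_xq(w_k)\ge\nu+q(\gamma P_xw_k)\ge\nu+q(w_k(s))+q'(w_k(s))\,D.$$

Combining these bounds with (5),

$$\frac{r(x)+\gamma P_xY_k-Y_k(s)}\rho\ \ge\ -\bar z+\nu-4\big(\bar z+36f(x)\big)+240f(x)\ =\ \frac\nu{16}+f(x)\ \ge\ 0.\tag{8}$$

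*Step 2: combining the iterations.* Let

$$\bar Y=\max_{0\le k\le K}\big(Y_k-(K-k)\rho\big).$$

Since $\Psi$ does not depend on $k$, the smallest maximizer at $s$ is the index $k(s)$ defined by (3).

If $k(s)=0$, then $\bar Y(s)\le V_0(s)-K\rho\le U(s)$.

If $k=k(s)\ge1$, then $w_k(s)>-1$. Otherwise we would have $Y_k(s)\le Y_{k-1}(s)-\rho$, and $k-1$ would also be a maximizer. So (8) applies with $x=(s,\pi(s))$, and

$$\bar Y(s)\le r(x)+\gamma P_x\big(Y_k-(K-k)\rho\big)\le r(x)+\gamma P_x\bar Y.$$

Both choices of $U$ satisfy $U(s)\ge r(x)+\gamma P_xU$.

The two cases together give $\|(\bar Y-U)_+\|\le\gamma\|(\bar Y-U)_+\|$, so $\bar Y\le U$. Finally, $\bar Y\ge Y_K\ge V_K-\rho-240\rho\Psi$, and $\Psi\ge1$. ∎

### B.3 Proof of Theorem 1

Here $\Psi\le2\Lambda$. We show by induction that each phase starts with

$$\|V_0-V^*\|\le2B\rho\qquad\text{and}\qquad A_0\le36\rho f.\tag{9}$$

In the first phase $2B\rho=2H$ and $A_0=r-1\le0$, so (9) holds.

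Assume (9). Since $K\le4B$ and $B\rho\le H$, every iterate has norm at most $H+2B\rho+K\rho\le7H$. In every phase $\rho\ge\epsilon/(2B)$. The backup error is therefore at most $7H\tau\le\epsilon/(1000H)\le\theta\rho$, as required.

Since $K\ge2B$, we can apply Lemma 2 with $c=18$ and Lemma 4 with $U=V^*$. They give

$$\|V_K-V^*\|\le482\Lambda\rho\le B\rho.$$

It follows that $V_K-V_0\le3B\rho<K\rho$. So at every state, $w_k(s)<1$ for some $k\ge1$, and Lemma 3 gives $A_K\le18\rho f$. These two bounds are (9) for the radius $\rho/2$.

The last phase ends with error at most $B\rho\le\epsilon$. There are $O(\log(H/\epsilon))$ phases, each with $K=O(\Lambda)$ backups. A local step needs two products with $\hat P$, applied to $w$ and $w^2$. Each phase has $KN=O(H\log H)$ local steps. ∎

### B.4 Proof of Theorem 2

Here $\Psi=1+\Phi$ and $A_0\le0$. The iterates have norm at most $3H$, so the backup error is at most $3/(2T)\le\theta\rho$. Also $V_0\ge V^*$ and $V_0-T\rho=-H\le V^\pi$. Lemmas 2 and 4 give

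$$V^*-18\rho\Psi\le V_T\le V^\pi+241\rho\Psi.$$

Substituting $\rho=2H/T$ proves the claim. ∎

## C OS-Box-S

*Proof of Theorem 3.* Here $\Psi\le2\Lambda_1$. Suppose a phase starts with $\|V_0-V^*\|\le2B\rho$, as the first one does. The backup error is at most $\theta\rho$, exactly as in Section B.3. By Lemma 1, both parts of Lemma 2 apply with $c=3$. So $\|V_K-V^*\|\le6\Lambda_1\rho\le B\rho$, and induction over the phases proves the first claim.

For the second claim, take $\Lambda_1=2\sqrt{\Lambda H}$, which is valid by (2). If this exceeds $H$, value iteration already meets the bound. ∎

## D Lower Bounds

Both constructions have $L$ layers of width $m$. They depend on hidden vectors $\xi_{l,i}\in[-1,1]^m$, for $l\in[L]$ and $i\in[m]$. Let $u_0$ be the all-ones vector. An instance is *$\kappa$-consistent* with signs $u_1,\dots,u_L\in\{\pm1\}^m$ if

$$\langle\xi_{l,i},u_{l-1}\rangle=\kappa m\,u_l(i)\qquad\text{for all }l,i.\tag{10}$$

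The rewards do not depend on $\xi$, and the model $\hat P$ is the kernel obtained by setting $\xi=0$. Both constructions have the following property.

> **(L)** Each row of $P-\hat P$ is either zero or attached to one pair $(l,i)$. In the latter case $(P_x-\hat P_x)v=\langle\xi_{l,i},t_x(v)\rangle/m$, where $t_x$ is a fixed linear map with $\|t_x(v)\|\le\|v\|$. At most $n_0$ rows are attached to each pair, and $n_0$ does not depend on $m$.

By Lemma 6, for large $m$ no admissible algorithm determines $u_L(1)$ with fewer than $L$ backups. It remains to show that solving the instance determines $u_L(1)$. We may assume $L\ge1$, since otherwise there is nothing to prove.

### D.1 Proof of Theorem 4

Let $p=\Lambda/H$ and $\kappa=\gamma\Lambda/(1+\gamma\Lambda)$. Since $\gamma\ge1/2$, we have $\kappa\ge e^{-2/\Lambda}$.

The states are the triples $(l,i,\sigma)$ with $0\le l\le L$, $i\in[m]$ and $\sigma=\pm1$. The state $(0,i,\sigma)$ is absorbing and has reward $\sigma$. For $l\ge1$, the state $(l,i,\sigma)$ has reward zero. It stays in place with probability $1-p$, and moves to $(l-1,j,\sigma')$ with probability

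$$p\,\frac{1+\sigma\sigma'\xi_{l,i}(j)}{2m}.$$

Every row has $\chi^2$ error at most $p$. Property (L) holds with $n_0=2$ and

$$t_x(v)_j=\tfrac12p\,\sigma\big(v(l-1,j,+)-v(l-1,j,-)\big).$$

Note that $\gamma p/(1-\gamma+\gamma p)=\kappa$. Induction on $l$ with (10) then gives

$$V^*(l,i,\sigma)=\sigma\,u_l(i)\,H\kappa^{2l}.$$

(a) Let $L$ be the largest integer with $He^{-4L/\Lambda}>\epsilon$. An $\epsilon$-accurate estimate of $V^*(L,1,+)$ has the sign $u_L(1)$. So at least $L\ge\frac\Lambda4\ln(H/\epsilon)-1$ backups are needed.

(b) Take $L=T+1$, and use the construction with $L$ in place of $\Lambda$. Add a state $s_0$ with reward zero and two actions $\sigma=\pm1$. Action $\sigma$ leads to $(L,1,\sigma)$ with probability $\Lambda/L$, and otherwise to an absorbing state with reward zero. The model is exact on these new rows.

The trajectory KL divergence from $s_0$ is at most $(\Lambda/L)\cdot L=\Lambda$. The optimal action is $u_L(1)$. The other action loses

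$$2\gamma\frac\Lambda LH\kappa^{2L}\ge e^{-4}\frac{H\Lambda}L.$$

A policy with a smaller loss would determine $u_L(1)$ from $L-1$ backups. ∎

### D.2 Proof of Theorem 5

Set

$$\kappa=\tfrac12,\quad J=\lceil\log_2H\rceil,\quad \Delta=\frac{7J}{\eta H},\quad L=\Big\lfloor\frac1{2\Delta}\Big\rfloor,\quad p=\frac\eta{2+\eta}.$$

Then $p\ge\eta/3$ and $(1-p)\eta/2=p$. Let $c_l=1-l\Delta$, so that $c_l\ge1/2$ for $l\le L$.

**The game.** There is an absorbing terminal state with reward zero. The state $o(0,j,\sigma)$ pays $\sigma$ and moves to the terminal state. For $l\in[L]$, $i\in[m]$, $\sigma=\pm1$ and $k\in[J]$, there is a state $s=(l,i,\sigma,k)$ with one action and reward zero. We write $o(l,i,\sigma)$ for $(l,i,\sigma,J)$.

With probability $p$, the state $s$ moves to $(l,i,\sigma,k-1)$, which means the terminal state if $k=1$. It moves to a *comparison state* $(s,j,\sigma')$ with probability

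$$(1-p)\,\frac{1+\eta\sigma\sigma'\xi_{l,i}(j)}{2m}.$$

Let $\zeta_k=c_{l-1}2^{-k}$. At $(s,j,\sigma')$ each player has two actions.

- The maximizer's first action returns to $s$ with reward $-\gamma\zeta_k$, whatever the minimizer does.
- Against the maximizer's second action, the minimizer either returns to $s$ with reward $\gamma\zeta_k$, or moves to $o(l-1,j,\sigma')$ with reward zero.

Write $y=V^*(s)$ and $X=V^*(o(l-1,j,\sigma'))$. This matrix game has a pure saddle point, and its value is $\gamma\,\mathrm{med}(X,y-\zeta_k,y+\zeta_k)$, where $\mathrm{med}$ is the median. The resulting equation for $y$ is a regularized form of the estimating equation of Huber (1964).

By construction $|P-\hat P|\le\eta\hat P$, so every row has $\chi^2$ error at most $\eta^2=\Lambda/H$. Property (L) holds with $n_0=2J$.

**Its values.** We claim that

$$\sigma\,u_l(i)\,V^*(o(l,i,\sigma))\ge c_l.\tag{11}$$

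This holds for $l=0$. Assume it for $l-1$, and write $c=c_{l-1}$. Let $y_k=V^*(l,i,\sigma,k)$ and $y_0=0$. Then $y_k=F_k(y_k,y_{k-1})$, where

$$F_k(y,y')=\gamma p\,y'+\gamma^2(1-p)\,\mathbb E\,\mathrm{med}(X,y-\zeta_k,y+\zeta_k).$$

The expectation is over $(j,\sigma')$, given a move to a comparison state.

These equations are unchanged when $X$ and all $y_k$ change sign, so we may assume $\sigma u_l(i)=1$. By the induction hypothesis, $|X|\ge c$ and $\mathrm{sign}\,X=\sigma'u_{l-1}(j)$. By (10), $\mathbb E\,\mathrm{sign}\,X=\eta/2$.

Define

$$b_k=c(1-2^{-k})-\frac{2k}{pH}.$$

For $1\le k\le J$ we have $2k/(pH)\le\Delta\le1/2\le c$, and hence $|b_k|+\zeta_k\le c$. So at $y=b_k$ the median equals $b_k+\zeta_k\,\mathrm{sign}\,X$. This quantity and $b_{k-1}$ lie in $[-1,1]$, so dropping the discount factors changes $F_k$ by at most $2/H$. Therefore

$$F_k(b_k,b_{k-1})\ge p\,b_{k-1}+(1-p)\Big(b_k+\frac{\eta\zeta_k}2\Big)-\frac2H=b_k+p\,(b_{k-1}-b_k+\zeta_k)-\frac2H=b_k.$$

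The map $F_k$ is nondecreasing in both arguments and is a contraction in the first. Induction on $k$ gives $y_k\ge b_k$. Finally,

$$b_J\ge c-\frac1H-\frac{6J}{\eta H}\ge c-\Delta,$$

which proves (11).

Since $c_L\ge1/2>\epsilon$, the estimate at $o(L,1,+)$ has the sign $u_L(1)$. At least $L$ backups are needed, and $\eta H=\sqrt{\Lambda H}$. ∎

## E Technical Lemmas

### E.1 Change of Measure

**Lemma 5.** *If $\|w\|\le1$ and $\alpha=1/16$, then*

$$-18\,d(x)\le R_x(w)-P_xw\le\tfrac3{16}\mathrm{Var}_{P_x}(w)+19\,d(x).$$

*Proof.* Let $(\mu,\mu')$ be $(P_x,\hat P_x)$ in either order, and write $d=d(x)$. Pointwise,

$$\mu'-\mu=2\sqrt\mu\,(\sqrt{\mu'}-\sqrt\mu)+(\sqrt{\mu'}-\sqrt\mu)^2.$$

Multiply by $w-\mu w$, which is at most 2 in absolute value, and sum over states. Cauchy–Schwarz and then AM–GM give

$$|\mu'w-\mu w|\le2\sqrt{d\,\mathrm{Var}_\mu(w)}+2d\le\tfrac1{16}\mathrm{Var}_\mu(w)+18d.\tag{12}$$

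Taking $\mu=\hat P_x$ proves the lower bound.

For the upper bound, use the pointwise inequality $\hat P_x\le2P_x+2\big(\sqrt{\hat P_x}-\sqrt{P_x}\big)^2$. It gives

$$\mathrm{Var}_{\hat P_x}(w)\le\hat P_x(w-P_xw)^2\le2\,\mathrm{Var}_{P_x}(w)+8d.$$

Add $1/16$ of this to (12) with $\mu=P_x$. ∎

### E.2 One Layer per Backup

The first part of the next proof is a resisting oracle in the sense of Nemirovski and Yudin (1983). The second is a statistical query argument in the style of Kearns (1998).

**Lemma 6.** *Fix $L\ge1$, $\kappa\in(0,1)$, $\tau>0$ and a family with property (L). For all sufficiently large $m$, no admissible algorithm with $L-1$ backups determines $u_L(1)$ on all $\kappa$-consistent instances.*

*Proof.* Let $v_1,\dots,v_{L-1}$ be the queries. The *reference answer* to $v_t$ is the product computed with the true $\xi_{l,i}$ for $l\le t$, and with $\xi_{l,i}=0$ for $l>t$.

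*Deterministic algorithms.* Let $E_{l,i}$ be the span of the vectors $t_x(v_1),\dots,t_x(v_{l-1})$ over all rows $x$ attached to $(l,i)$. Its dimension is at most $n_0L$.

We first show that, given any $m$ subspaces of this dimension, some $u\in\{\pm1\}^m$ has $\ell_1$ distance at least $\kappa m$ from all of them. For every vector $e$,

$$\|u-e\|_1\ge m-\langle u,\mathrm{clip}(e)\rangle=m-\frac12\int_{-1}^1\langle u,\mathrm{sign}(e-c\mathbf 1)\rangle\,dc.$$

As $e$ ranges over one subspace and $c$ over the reals, the Sauer–Shelah lemma allows at most $(m+1)^{n_0L+1}$ sign vectors. By Hoeffding's inequality, a uniformly random $u$ has inner product above $(1-\kappa)m$ with a given sign vector with probability at most $e^{-(1-\kappa)^2m/2}$. A union bound proves the claim for large $m$.

The adversary starts with $\bar\xi_{1,i}=\kappa u_0$. On receiving $v_t$, it knows all the spaces $E_{t+1,i}$. It chooses $u_t$ at distance at least $\kappa m$ from each of them. By $\ell_1$–$\ell_\infty$ duality and scaling, there are vectors $\bar\xi_{t+1,i}\in[-1,1]^m$ with

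$$\bar\xi_{t+1,i}\perp E_{t+1,i},\qquad\langle\bar\xi_{t+1,i},u_t\rangle=\kappa m.$$

It then sets $\xi_{t,i}=u_t(i)\bar\xi_{t,i}$ and returns the reference answer.

After the last query, choose any $u_L$ and set $\xi_{L,i}=u_L(i)\bar\xi_{L,i}$. The instance is consistent. Every answer was exact, because $\xi_{l,i}\perp t_x(v_t)$ whenever $l>t$ and $x$ is attached to $(l,i)$. So both values of $u_L(1)$ are compatible with the same answers.

*Randomized algorithms.* Draw $u_1,\dots,u_L$ independently and uniformly, and set $\xi_{l,i}=\kappa\,u_l(i)\,u_{l-1}$. This instance is consistent.

Fix the algorithm's coins, and consider the run in which it receives the reference answers. The query $v_t$ depends only on $u_1,\dots,u_{t-1}$. The output is independent of $u_L$, so it is correct with probability at most $1/2$.

On a row $x$ attached to a layer $l>t$, the reference answer to $v_t$ errs by at most $|\langle u_{l-1},t_x(v_t)\rangle|/m$. Here $u_{l-1}$ is independent of $v_t$. By Hoeffding's inequality and a union bound, all reference answers are $\tau$-accurate except with probability

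$$2L^2mn_0\,e^{-\tau^2m/2},$$

which is at most $0.1$ for large $m$.

Let the oracle return the reference answer when it is $\tau$-accurate, and the exact answer otherwise. This oracle is valid, and the algorithm's success probability is at most $0.6$ on average over the instance. So on some consistent instance it is below $2/3$. ∎
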